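# THE LOGARITHMIC FLOOR OF REGRET IN REPEATED PLAY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $D^N$ be the minimax excess of player II's total loss in $N$ plays of a bounded game over the Bayes envelope at I's cumulative choice. Put $D=D^1$, so that $D>0$ unless II has a dominant strategy. Hannan showed that some games have $D^N=O(\log N)$. This paper determines how much further one can go.

Sections 2–5 prove that every bounded game in which I has $m$ moves, $2\le m\le\infty$, satisfies

$$D^N\ \ge\ D\Big(\frac{\log N}{2h_m}-C\Big),\qquad h_m=(m-1)\log\frac m{m-1},\quad h_\infty=1,$$

with $C$ an absolute constant (Theorem 1). No smoothness or curvature is assumed. Apart from the value of $C$, the bound is best possible for every $m$ and $N$ (Theorem 2).

Sections 6–8 consider the rates above this floor. Let $f>0$ be non-decreasing, with $f(N)/N$ non-increasing to zero. Suppose that, for some $\eta>0$ and up to constant factors, either $f\ge(\log N)^{2+\eta}$ or $\log N\le f\le N^{1/2-\eta}$. Then some bounded game with countably many moves for I has $D^N$ of exact order $f(N)$ (Theorem 3). In particular, one game can have logarithmic regret at infinitely many horizons and regret of order $N^{0.49}$ at infinitely many others. This cannot happen when $m$ is finite (Theorem 4).

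## §1. INTRODUCTION

Hannan [6] compares repeated play with a single play. If II ignores the past, his maximum regret is at least $ND$ ([6], (4.2)). Use of the past reduces it to order $N^{1/2}$ in finite games. In non-finite games whose Bayes response satisfies a Lipschitz condition of order $\alpha$, it falls to $O(\sum_1^N k^{-\alpha})$ ([6], Theorem 5). The lower bound of [6] needs two Bayes strategies that tie, and so it says nothing about these games. One may therefore ask for the least value of $D^N/D$ over all games, and for the ways in which $D^N$ can grow.

Logarithmic lower bounds are classical for particular losses, notably the logarithmic [8] and the quadratic [12], [1]. They come from mixtures of independent sequences, and their constants are computed from the curvature of the loss. The closest general result is due to Frongillo, Luo, Mehta and Schneider [5]. For finite $m$, they show that Hannan's lower bound from independent moves determines $D^N$ within a factor $O(m\log N)$. That lower bound stays bounded for smooth losses, so their characterization does not separate regret $\log N$ from regret $\log\log N$ or from bounded regret.

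Part I finds the least value of $D^N/D$ within an additive constant. It also uses mixtures of independent sequences, but it applies a whole family of them to the same game. Each bounds one term of a telescoping series for the Bayes envelope, and no derivative of the envelope is needed. Differences of Dirichlet averages like these terms appear in Dewasurendra's upper bounds [3]. The weights in the series are the mean holding times of Kingman's coalescent [7]. Their sum suggests the extremal envelope, which is half the mean fixation time of the Wright–Fisher diffusion [10] and is the function called extropy in [9].

The examples in [5] realize power rates, powers multiplied by logarithms, and $(\log N)^2$. Part II realizes rates with no such regularity, subject to the growth condition (7.1). Theorem 4 shows that some of them are unavailable in any game with finitely many moves for I.

## §2. THE SEQUENCE GAME

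Let $M$ be the set of I's moves and $m$ its size. A move is identified with its unit mass $\epsilon$, and $X$ is the set of finitely supported probability measures on $M$. A *game* is a non-empty, convex, uniformly bounded set $S$ of real functions on $M$ that is closed in the pointwise topology. Its elements are the risk functions of II's randomized strategies. The Bayes envelope

$$\phi(w)=\min_{s\in S}ws$$

is defined for finitely supported measures $w\ge0$. It is concave and positively homogeneous, and hence superadditive.

A sequence strategy chooses $s^k\in S$ as a function of $\epsilon^1,\dots,\epsilon^{k-1}$. With $E^k=\epsilon^1+\dots+\epsilon^k$, put

$$D^N=\min_{\text{strategies}}\ \sup_{\epsilon^1,\dots,\epsilon^N}\Big[\sum_1^N\epsilon^ks^k-\phi(E^N)\Big].$$

The strategies form a compact convex set. Against a finitely supported law $Q$ of the moves, expected regret is affine and continuous on this set. The minimax theorem [4] therefore gives the known representation ([6], §4; [1])

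$$D^N=\sup_Q\ \mathcal E_Q\Big[\sum_1^N\phi(x^k)-\phi(E^N)\Big],\tag{2.1}$$

where $x^k$ is the conditional law of $\epsilon^k$ given the earlier moves.

After $k\ge1$ plays, I can avoid lowering the expected regret by drawing his next move from $x=E^k/k$. Indeed $xs\ge\phi(x)$, while $\mathcal E\phi(E^k+\epsilon)\le\phi(E^k)+\phi(x)$. Thus a strategy optimal for $N$ plays has regret at most $D^N$ on shorter sequences too, and $D^N$ is non-decreasing. Restarting shows that $D^N$ is subadditive. Consequently

$$D^n\le D^N\le \frac{2N}{n}D^n\qquad(n\le N).\tag{2.2}$$

Subtracting $\phi(\epsilon)$ from the losses against each move $\epsilon$ changes no regret. This normalization is made in Sections 3, 4 and 8. By (2.1) it gives

$$0\le\phi(x)\le D\ \text{ on }X,\qquad \sup_X\phi=D,\qquad \phi(\epsilon)=0.\tag{2.3}$$

The supremum of the normalized losses is denoted by $|B|$, and total variation distance by $d(x,y)$. Logarithms are natural. The value of $C$ may change from line to line, and in Part I it is always absolute.

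# PART I. THE FLOOR

## §3. A FAMILY OF STRATEGIES FOR I

Fix $N$, and let $\omega$ be the least number such that

$$\phi(x)-\phi(y)\le\omega\,\delta^{1/4}\quad\text{whenever}\quad d(x,y)\le\delta,\quad 1/N\le\delta\le1.\tag{3.1}$$

Then $D\le\omega\le|B|$. The upper bound holds because $\phi(x)-\phi(y)\le|B|\,d(x,y)$.

For a list $\xi=(\xi_1,\dots,\xi_j)$ of moves, with repetitions allowed, define

$$\psi(\xi)=\mathcal E\,\phi\Big(\sum_1^j\pi_a\xi_a\Big),$$

where $\pi$ is uniform on the simplex of probability vectors of length $j$. Let $\psi^-(\xi)$ be the average of $\psi$ over the $j$ lists obtained by deleting one entry.

**LEMMA 1.** If $j\ge2$ and $j^8\le N$, then

$$\binom j2\,[\psi(\xi)-\psi^-(\xi)]\,\log(N/j^8)\ \le\ D^N+3\omega .$$

PROOF. Write $\psi$ and $\psi^-$ for the two averages. It may be assumed that $\psi\ge\psi^-$.

Let I draw $\pi$, draw indices $a$ independently from $\pi$, and play the corresponding moves $\xi_a$. After $n-j$ draws, let $\nu_a$ be one more than the number of occurrences of $a$. Then $\nu$ is uniform on the compositions of $n$ into $j$ positive parts, and the conditional mean of $\pi$ is $\nu/n$. Even if II sees the indices, his expected loss on the next play is at least

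$$\lambda_n=\mathcal E\,\phi\Big(\sum_a\nu_a\xi_a/n\Big).$$

Jensen's inequality gives $\lambda_n\ge\psi$ and $\mathcal E\phi(E^N)\le N\psi$. Hence

$$D^N\ge\sum_{n=j^8}^N(\lambda_n-\psi).\tag{3.2}$$

To estimate one term, cut $[0,1]$ at independent uniform points $U_1,\dots,U_{j-1}$. Label the $j$ pieces from left to right with the entries of $\xi$, taken in an independent uniformly random order. Let $Y$ be the value of $\phi$ at the image of Lebesgue measure under this labelling. Then $\mathcal EY=\psi$.

Round each cut to the nearest multiple of $1/n$. Let $A$ be the event that the rounded cuts are distinct and differ from $0$ and $1$. With $p=\binom j2/n$,

$$P(A)=\prod_{a=1}^{j-1}(1-a/n)\le e^{-p}\le1-p+p^2/2 .$$

Given $A$, the rounded cuts determine a uniform composition of $n$. Given also their values, the order of the cuts is fixed, and each cut has its rounded value as its mean. Concavity therefore gives

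$$\mathcal E[Y\mid A]\le\lambda_n.\tag{3.3}$$

The complement of $A$ is covered by events of two kinds.

In the first kind, $U_a$ and $U_b$ have the same rounded value for a specified pair $a<b$. Let $Y'$ be the value of $Y$ after $U_b$ is moved onto $U_a$. It is non-negative and does not depend on $U_b$. Its mean is $\psi^-$, because the label on the piece of length zero is a uniformly chosen entry of $\xi$. On the event in question, the move changes the labelling only on an interval of length at most $1/n$, so $Y\le Y'+\omega n^{-1/4}$. Given everything except $U_b$, the event has probability at most $1/n$. Its contribution to $\mathcal EY$ is thus at most $(\psi^-+\omega n^{-1/4})/n$.

In the second kind, a specified cut rounds to a specified endpoint. Moving the cut to that endpoint gives the same estimate with $1/(2n)$ in place of $1/n$.

There are $\binom{j-1}2$ events of the first kind and $2(j-1)$ of the second, so the factors add up to $p$. Together with (3.3) and $\psi\le\lambda_n\le D$, this yields

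$$\psi\le\lambda_n-p\psi+p^2D/2+p\,(\psi^-+\omega n^{-1/4}).$$

Equivalently,

$$\lambda_n-\psi\ \ge\ p\,(\psi-\psi^-)-p\,\omega n^{-1/4}-p^2D/2 .$$

Substitute this in (3.2). The sum of $1/n$ is at least $\log(N/j^8)$. The error terms total at most

$$\tfrac12j^2(j^{-10}+4j^{-2})\,\omega+\tfrac14j^{-4}D\le3\omega,$$

which completes the proof.

## §4. THE LOWER BOUND

Let $\psi_j(x)$ be the mean of $\psi(\xi)$ when the $j$ entries of $\xi$ are drawn independently from $x$. Then $\psi_1(x)=0$ and $\psi_j(x)\le\phi(x)$, and the mean of $\psi^-(\xi)$ is $\psi_{j-1}(x)$.

The difference in Lemma 1 vanishes when all the entries coincide. This has probability $\sum_ix_i^j\ge m^{1-j}$, where $m^{1-j}=0$ if $m=\infty$. With $T=D^N+3\omega$, it follows that

$$\psi_j(x)-\psi_{j-1}(x)\le\frac{2T}{\log(N/j^8)}\cdot\frac{1-m^{1-j}}{j(j-1)}\qquad(j\ge2,\ j^8<N).\tag{4.1}$$

The expansion $\sum_{j\ge2}t^j/[j(j-1)]=t+(1-t)\log(1-t)$ gives

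$$\sum_{j\ge2}\frac{1-m^{1-j}}{j(j-1)}=h_m\in[\log2,\,1].\tag{4.2}$$

These two relations account for the leading constant. To obtain a bound uniform over all games, the series must be truncated and $\omega$ must be controlled without reference to $m$ or $|B|$.

**LEMMA 2.** If $n\le N$, $j\ge1$ and $d(x,y)\le\delta$, then

$$\phi(x)-\phi(y)\le D^N/n+n\delta D,\tag{4.3}$$

$$\phi(x)-\psi_j(x)\le D^N/n+n^2D/j,\tag{4.4}$$

$$\psi_j(x)-\phi(y)\le j\delta D.\tag{4.5}$$

PROOF. Taking independent moves with law $x$ in (2.1), and using (2.2), gives

$$\phi(x)\le\mathcal E_x\phi(E^n/n)+D^N/n .\tag{4.6}$$

Samples of size $n$ from $x$ and $y$ can be coupled to agree except with probability at most $n\delta$. Since $0\le\phi\le D$ and $\mathcal E_y\phi(E^n/n)\le\phi(y)$, this proves (4.3). Coupling lists of length $j$ in the same way proves (4.5).

For (4.4), draw $\xi$ from $x$, draw $\pi$, and then draw $n$ indices from $\pi$. The mean of $\phi$ at the empirical distribution of the resulting moves is at most $\psi_j(x)$. Two specified indices agree with probability $\mathcal E\sum\pi_a^2=2/(j+1)$. All the indices are therefore distinct except with probability at most $n^2/j$. Given that they are distinct, the moves are an independent sample from $x$. Hence $\mathcal E_x\phi(E^n/n)\le\psi_j(x)+n^2D/j$, and (4.6) completes the proof.

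**THEOREM 1.** There is an absolute constant $C$ such that, for every game with $2\le m\le\infty$ and every $N\ge1$,

$$D^N\ge D\Big(\frac{\log N}{2h_m}-C\Big).$$

PROOF. The case $D=0$ is trivial, so scale the losses to make $D=1$. Put $L=\log N$. It may be assumed that $L$ exceeds a suitable absolute constant. It may also be assumed that $D^N\le L$, since $2h_m>1$.

Let $J=\lceil L^5\rceil$, so that $8\log J\le L/2$. With $n=\lceil L^2\rceil$, (4.4) gives

$$\phi(x)-\psi_J(x)\le C/L.\tag{4.7}$$

Summing (4.1) over $k<j\le J$ now gives

$$\phi(x)-\psi_k(x)\le\frac{4T}{kL}+\frac CL\qquad(1\le k\le J).\tag{4.8}$$

This will first be used to bound $\omega$. Suppose that $d(x,y)\le\delta$. If $L^{-4}\le\delta\le1$, then (4.5) and (4.8) with $k=\lceil\delta^{-1/2}\rceil$ give

$$\phi(x)-\phi(y)\le(4T/L+2)\,\delta^{1/2}+C/L\le(4T/L+C)\,\delta^{1/4}.$$

If $1/N\le\delta<L^{-4}$, then (4.3) with $n=\lceil\delta^{-1/2}\rceil$ gives

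$$\phi(x)-\phi(y)\le(L+2)\,\delta^{1/2}\le3\delta^{1/4}.$$

Since $T\le L+3\omega$, the minimality of $\omega$ implies $\omega\le12\omega/L+C$. For $L\ge24$ it follows that $\omega\le C$, and so $T\le D^N+C$.

Finally, sum (4.1) over $2\le j\le J$, using

$$\frac1{L-8\log j}\le\frac1L+\frac{16\log j}{L^2}.$$

By (4.2), (4.7) and the convergence of $\sum j^{-2}\log j$,

$$\phi(x)\le2T\Big(\frac{h_m}L+\frac C{L^2}\Big)+\frac CL\le\frac{2h_mD^N+C}L .$$

The supremum of the left side over $x$ is $1$, and the theorem follows.

Thus the hypothesis of Theorem 5 of [6] can hold with $\alpha>1$ only when $D=0$. Nor can any other hypothesis on a game with $D>0$ give regret $o(\log N)$.

## §5. EXTREMAL GAMES

Let $m$ be finite. If $1-\sum_ix_i^j$ is retained in place of $1-m^{1-j}$, the sum (4.2) becomes the extropy

$$h(x)=-\sum_1^m(1-x_i)\log(1-x_i).$$

This function is concave, vanishes at the vertices, and has maximum $h_m$.

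EXAMPLE. Let II choose an interior point $y$ of $X$ and pay a logarithmic charge for each move that does not occur:

$$\ell_y(i)=-\sum_{r\ne i}\log(1-y_r).$$

The vectors $(1-x_r)$ and $(1-y_r)$ both have sum $m-1$. Gibbs' inequality therefore gives $x\ell_y\ge h(x)$, with equality at $y=x$.

Consider the following variant of the Krichevsky–Trofimov rule [8]:

$$y_r^{k+1}=\frac{E^k_r+a}{k+ma},\qquad a=\frac1{2(m-1)} .\tag{5.1}$$

Here $1-y_r^{k+1}=(k-E_r^k+\frac12)/(k+\frac12+a)$. Put $\Lambda(t)=\sum_{k=0}^{t-1}\log(k+\frac12)$. Whatever the order of the moves, the total loss is

$$(m-1)\sum_{k=0}^{N-1}\log(k+\tfrac12+a)-\sum_r\Lambda(N-E^N_r).$$

By $\log(1+t)\le t$, this is at most

$$\sum_{k=0}^{N-1}\frac1{2k+1}+(m-1)\Lambda(N)-\sum_r\Lambda(N-E_r^N).\tag{5.2}$$

Write $\Lambda(t)=t\log t-t+e(t)$. Then $e(0)=0$, and the increments

$$e(k+1)-e(k)=-\int_0^{1/2}\log\Big(1-\frac{u^2}{(k+1/2)^2}\Big)\,du$$

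decrease in $k$. Hence $e(N-E^N_r)\ge(1-E_r^N/N)\,e(N)$, so the terms in $e$ make a non-positive contribution to (5.2). The terms $t\log t-t$ contribute exactly $Nh(E^N/N)$. For every sequence of moves, therefore,

$$\sum_1^N\epsilon^k\ell_{y^k}-Nh(E^N/N)\le\sum_{k=0}^{N-1}\frac1{2k+1}\le1+\tfrac12\log N.\tag{5.3}$$

The losses in this example are unbounded. A small amount of noise makes them bounded.

**THEOREM 2.** For each finite $m\ge2$ and each $D_0<h_m$, there is a game with $m$ moves for I such that $D>D_0$ and

$$D^N\le1+\tfrac12\log N\quad\text{for all }N .$$

Consequently, for $2\le m\le\infty$ and $N\ge1$,

$$\frac{\log N}{2h_m}-C\ \le\ \inf\frac{D^N}D\ \le\ \frac{\log N}{2h_m}+2,$$

where the infimum is over all games with $m$ moves and $D>0$.

PROOF. Fix $0<\eta<1$ and write $\bar x_i=(1-\eta)x_i+\eta/m$. Let $S$ be the closed convex hull of the functions $\epsilon\mapsto\bar\epsilon\,\ell_{\bar y}$, $y\in X$. These are uniformly bounded, and the envelope on $X$ is $\phi(x)=h(\bar x)$. By (2.1) and the continuity of $h$, $D\to h_m$ as $\eta\to0$.

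Given a law $Q$ of the moves, replace each move independently, with probability $\eta$, by a uniform one. Apply (5.1) to the altered sequence. Its expected loss at play $k$ is $\mathcal E\,\bar x^k\ell_{y^k}\ge\mathcal E\phi(x^k)$. By concavity, the expected value of $Nh$ at the altered empirical distribution is at most $\mathcal E\phi(E^N)$. Thus (5.3) and (2.1) give the bound on $D^N$.

The assertion about the infimum follows from Theorem 1 and $1/h_m<2$. For infinite $M$, duplicate a move of a finite example, which changes no $D^N$, and let the number of distinct moves increase.

# PART II. RATES ABOVE THE FLOOR

## §6. A GAME WHOSE REGRET LEVELS OFF

Fix $\frac12<\gamma<1$. Constants in this section depend only on $\gamma$. For each $n\ge1$, put $\kappa=n^\gamma$. A game will be constructed whose regret grows linearly for $n$ plays and then stays of order $n$ for a very long time.

The linear growth comes from a descent through a tree, as in Littlestone's lower bound [11]. The envelope is smoothed by a random perturbation, an idea from [6] whose analysis through second derivatives follows [2]. A further term penalizes I for departing from his past empirical distribution.

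Take a rooted tree of depth $n$ in which each internal vertex has $8n$ children. The moves are the vertices other than the root. A *path* consists of some vertex and its ancestors, with the root omitted; the empty path is allowed. Let the $z_i$, one for each move, be independent with density $p(z)$ proportional to $\exp[-1/((z-1)(2-z))]$ on $(1,2)$. For $u\ge0$, put $v_i=u_i+\frac18$ and

$$F(u)=\mathcal E\max_P\sum_{i\in P}\big(z_iv_i-\tfrac12\big),$$

the maximum being over paths.

The function $F$ is convex, with $F(0)=0$ and $0\le\partial_iF\le2$. The change of variables $z_i\mapsto z_iv_i$ shows that it is smooth. Its Hessian $H$ satisfies

$$v_iH_{ii}\le C,\qquad|\partial_iH_{ii}|\le C,\tag{6.1}$$

$$\sum_iv_iH_{ii}(u)\le C\kappa\qquad\text{if }\ \sum_iu_i\le n.\tag{6.2}$$

To verify these bounds, let $P^*$ be the maximizing path, which is almost surely unique. Then $i\in P^*$ when $z_iv_i$ exceeds a threshold $\tau_i$ determined by the other coordinates. Thus

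$$\partial_iF=\mathcal E\int_{\tau_i/v_i}^\infty z\,p(z)\,dz,\qquad H_{ii}=\frac{\mathcal E\,g(\tau_i/v_i)}{v_i},\qquad g(z)=z^2p(z).$$

Since $g$ is smooth with compact support and $v_i\ge\frac18$, (6.1) follows.

Next put $r=-g'/p$ on $(1,2)$. The variable $r(z_i)$ has mean zero and finite moments of all orders. Also $g(t)=\int_t^\infty r\,p$, so

$$\sum_iv_iH_{ii}=\mathcal E\sum_{i\in P^*}r(z_i).$$

The last vertex of a non-empty maximizing path contributes a non-negative term, which requires $u_i\ge\frac18$. If $\sum u_i\le n$, there are at most $8n$ such vertices. A non-empty $P^*$ therefore belongs to a fixed family of at most $8n$ paths. Let $1/q=\gamma-\frac12$. By the Marcinkiewicz–Zygmund inequality, the sum of the $r(z_i)$ along any fixed path has $L^q$ norm at most $Cn^{1/2}$. The expected maximum over the family is at most $C(8n)^{1/q}n^{1/2}$, which proves (6.2).

Now define

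$$\rho(t)=\int_0^t\min(\kappa t',1)\,dt',\qquad V(x)=\frac{F(nx)}n+\sum_i\rho(x_i).$$

The function $V$ is convex and continuously differentiable. On $X$, both $V$ and its partial derivatives lie in $[0,3]$. Let $G_n$ be the closed convex hull of the functions

$$\epsilon\mapsto-V(y)-\nabla V(y)(\epsilon-y),\qquad y\in X .$$

Its losses have absolute value at most $6$, and its envelope on $X$ is $-V$.

**LEMMA 3.** For all $n,N\ge1$,

$$\tfrac14\min(N,n)\le D^N(G_n)\le C\big[\min(N,n)+n^\gamma\log^+(N/n)\big].$$

PROOF. Let I descend from the root for $n$ plays, choosing a child uniformly at each step. Each $x^k$ has coordinates $0$ or $1/(8n)$. Hence $F(nx^k)=0$ and $V(x^k)\le\kappa/(16n)\le1/16$. The path followed shows that $nV(E^n/n)\ge F(E^n)\ge5n/8$. So $D^n\ge n/2$ by (2.1), and (2.2) gives the lower bound.

For the upper bound, write the expression in (2.1) as the expectation of $\sum_{t=0}^{N-1}I_t$, where, with $x=x^{t+1}$,

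$$I_t=\phi(x)+\phi(E^t)-\sum_ix_i\,\phi(E^t+\epsilon_i).$$

Here $\epsilon_i$ is the unit mass at $i$. Superadditivity gives $I_t\le3$ for every $t$. It therefore suffices to prove, for a sufficiently large constant $C_0$, that

$$I_t\le C\kappa/t+Cn^2/t^2\qquad(t\ge C_0n).\tag{6.3}$$

Put $y=E^t/t$ and $y^{(i)}=y+(\epsilon_i-y)/(t+1)$. Write $\Delta(x,y)=V(x)-V(y)-\nabla V(y)(x-y)$. The linear terms in $I_t$ cancel, leaving

$$I_t=(t+1)\sum_ix_i\,\Delta(y^{(i)},y)-\Delta(x,y).\tag{6.4}$$

Since $\rho'$ is $\kappa$-Lipschitz, the terms in $\rho$ contribute at most $\kappa/t$ to $(t+1)\Delta(y^{(i)},y)$. The contribution of $F$ is

$$\frac n{t+1}\int_0^1(1-\theta)\,(\epsilon_i-y)^{\mathsf T}H\Big(u^\theta+\frac{\theta n}{t+1}\epsilon_i\Big)(\epsilon_i-y)\,d\theta,\qquad u^\theta=n\Big(1-\frac\theta{t+1}\Big)y .$$

The argument of $H$ has total mass $n$, and $u^\theta\ge ny/2$ coordinatewise. As $H$ is positive semidefinite, the quadratic form is at most $2H_{ii}+2\sum_ry_rH_{rr}$. The second term is at most $C\kappa/n$ by (6.2). The first is at most $2H_{ii}(u^\theta)+Cn/t$ by (6.1). Consequently

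$$(t+1)\Delta(y^{(i)},y)\le c_i+\frac{C\kappa}t+\frac{Cn^2}{t^2},\qquad c_i=\frac{2n}t\int_0^1H_{ii}(u^\theta)\,d\theta.\tag{6.5}$$

At $u^\theta$, each $v_i$ is at least $\frac18$ and at least $ny_i/2$. Hence (6.1) and (6.2) give

$$c_i\le\frac{Cn}t,\qquad y_ic_i\le\frac Ct,\qquad\sum_ic_i\le\frac{Cn\kappa}t,\qquad\sum_iy_ic_i\le\frac{C\kappa}t.\tag{6.6}$$

Choose $C_0$ so that every $c_i\le\frac12$.

It remains to bound $\sum_ix_ic_i-\Delta(x,y)$. By convexity of $F$, $\Delta(x,y)$ is at least the sum of the non-negative quantities

$$\Delta_i=\rho(x_i)-\rho(y_i)-\rho'(y_i)(x_i-y_i).$$

If $y_i>1/(2\kappa)$, then $c_i\le C\kappa/t$ by (6.6). All such coordinates together contribute at most $C\kappa/t$.

If $y_i\le1/(2\kappa)$, the concave function $x_i\mapsto x_ic_i-\Delta_i$ is stationary at $x_i=y_i+c_i/\kappa\le1/\kappa$. Its maximum is therefore $y_ic_i+c_i^2/(2\kappa)$. By (6.6), these maxima sum to at most $C\kappa/t+Cn^2/t^2$.

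With (6.4) and (6.5), this proves (6.3) and the lemma.

## §7. GAMES WITH A PRESCRIBED RATE

Call a positive sequence $f$ a *gauge* if $f(N)$ is non-decreasing and $f(N)/N$ is non-increasing. If $D>0$, then by (2.2) the regret $D^N$ is within a factor $2$ of the gauge $\inf_nD^n\max(1,N/n)$. Only gauges need therefore be considered.

**THEOREM 3.** Let $f$ be a gauge with $f(N)/N\to0$. Suppose that, for some $K$ and some $0<\beta<\frac12$,

$$f(n)\log N\le K\,n^\beta f(N)\qquad(1\le n\le N).\tag{7.1}$$

Then there are a game with countable $M$ and a constant $C_f$ such that

$$f(N)/16\le D^N\le C_f\,f(N)\qquad\text{for all }N .$$

Condition (7.1) holds if, for some positive $c$ and $\eta$, either

(i) $c\log N\le f(N)\le c^{-1}N^{1/2-\eta}$ for all $N$, or

(ii) $f(N)\ge c(\log N)^{2+\eta}$ for all $N$.

PROOF. Fix $\frac12<\gamma<1-\beta$. Taking $n=1$ in (7.1) shows that $f\to\infty$. Put $n_1=1$ and $a_k=f(n_k)/n_k$, where $n_{k+1}$ is the least $n>n_k$ satisfying both

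$$f(n)\ge2f(n_k)\qquad\text{and}\qquad f(n)/n\le a_k/2.\tag{7.2}$$

Then $n_{k+1}\ge4n_k$.

Let $M$ be the disjoint union of the move sets of the games $G_{n_k}$. Player II chooses a strategy in every component. Against a move of component $k$, he pays $a_k$ times the loss in that component. The resulting game is bounded, and its envelope is the corresponding weighted sum of envelopes.

Player I may confine himself to one component. Player II may use an optimal $N$-play strategy in each component, on the subsequence of moves belonging to it. By the remark preceding (2.2),

$$\sup_ka_kD^N(G_{n_k})\le D^N\le\sum_ka_kD^N(G_{n_k}).\tag{7.3}$$

By Lemma 3, the right side is at most a constant times

$$\sum_{n_k\le N}f(n_k)+N\sum_{n_k>N}a_k+\sum_{n_k\le N}f(n_k)\,n_k^{\gamma-1}\log N .$$

By (7.2), each of the first two terms is at most $2f(N)$. By (7.1), the third is at most $Kf(N)\sum_kn_k^{\beta+\gamma-1}$, and this series converges.

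For the lower bound, let $n_k\le N<n_{k+1}$. If $f(N)<2f(n_k)$, component $k$ gives $D^N\ge f(n_k)/4\ge f(N)/8$. Otherwise $n'=n_{k+1}-1$ satisfies the first condition of (7.2), and so it violates the second. Then

$$a_{k+1}\ge\frac{f(n')}{2n'}\ge\frac{a_k}4\ge\frac{f(N)}{4N},$$

and component $k+1$ gives $D^N\ge f(N)/16$.

Under (i), condition (7.1) is immediate with $\beta=\frac12-\eta$. Under (ii), take $\beta=1/(2+\eta)$. If $n^\beta\ge\log N$, monotonicity of $f$ suffices. If $n^\beta<\log N$, then

$$f(n)\,n^{-\beta}\log N\le f(1)\,n^{1-\beta}\log N\le f(1)(\log N)^{2+\eta}.$$

This completes the proof.

For example, let $f$ stay constant until it meets $1+\log N$, then grow in proportion to $N$ until it meets $2N^{0.49}$, and so on indefinitely. The game obtained has $D^N=O(\log N)$ along one subsequence and $D^N$ of order $N^{0.49}$ along another. By (ii), the same can be done with the orders $(\log N)^3$ and $N/\log N$.

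Theorems 1 and 3 completely describe the possible orders of $D^N$ among sequences that are $O(N^{1/2-\eta})$ for some $\eta>0$: they are zero and the gauges of order at least $\log N$. The case of a gauge that lies above the floor but violates (7.1) is not settled here. For every $\eta>0$, such a gauge must fall below $(\log N)^{2+\eta}$ infinitely often and exceed $N^{1/2-\eta}$ infinitely often.

## §8. A FURTHER RESTRICTION WHEN M IS FINITE

Let

$$b_n=\sup_x\,[\,n\phi(x)-\mathcal E_x\phi(E^n)\,]$$

be Hannan's lower bound from independent moves ([6], (4.10)). A Bayes response defines a proper loss with Bayes risk $\phi$. Theorem 1.8 of [5], applied to that loss, states that

$$D^n\le C\,m\,b_n\log n\qquad(n\ge m\ge2)\tag{8.1}$$

with an absolute constant $C$. Combined with Lemma 1, this prevents $D^N/\log N$ from falling by more than a bounded factor.

**THEOREM 4.** For each game with finite $M$, there is a constant $K$ such that

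$$\frac{D^n}{\log n}\le K\,\frac{D^N}{\log N}\qquad(2\le n\le N).$$

In particular, if $D>0$, either $D^N$ is of exact order $\log N$ or $D^N/\log N\to\infty$.

PROOF. Assume $D>0$. By Theorem 1 and (2.2), $D^N/\log N$ is bounded away from zero. This disposes of the finitely many values $n<m$. Monotonicity disposes of the case $N<n^{32}$.

Let $n\ge m$ and $N\ge n^{32}$. The random measure $\sum_1^j\pi_a\xi_a$ that defines $\psi_j(x)$ has mean $x$, and the variances of its coordinates sum to at most $2/(j+1)$. Schwarz's inequality gives

$$\phi(x)-\psi_j(x)\le|B|\,(m/j)^{1/2}.$$

Also $\psi_n(x)\le\mathcal E_x\phi(E^n/n)$, by Jensen's inequality in $\pi$. Summing (4.1) over $n<j\le n^2$ and using $\omega\le|B|$ therefore gives

$$b_n\le n\sup_x[\phi(x)-\psi_n(x)]\le\frac{4(D^N+3|B|)}{\log N}+m^{1/2}|B| .$$

The right side is at most a multiple of $D^N/\log N$ that depends only on the game. The theorem now follows from (8.1).
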